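\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bT}{\boldsymbol\Theta}
\newcommand{\bzero}{\boldsymbol 0}
\newcommand{\cm}{\boldsymbol\nu^*}
\newcommand{\cmn}{\boldsymbol\nu^*_n}
\newcommand{\slid}{\widehat{\boldsymbol\mu}^*_n}
\newcommand{\disj}{\widehat{\boldsymbol\nu}^*_n}
\newcommand{\cA}{\mathcal A}
\newcommand{\cAbar}{\overline{\mathcal A}}
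\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\Dn}{\mathbb D_n}
\newcommand{\Sn}{\mathbb S_n}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{\one\{#1\}}
\newcommand{\cd}{\stackrel{\rm d}{\longrightarrow}}
\newcommand{\op}{o_{\pr}(1)}

\begin{document}
\title{Sliding blocks estimators of cluster functionals:\\ a short proof of the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cissokho and Kulik proved that the sliding blocks estimator of a cluster index of a regularly varying time series is asymptotically normal, with the same variance as the disjoint blocks estimator. We give a short, self-contained proof under a weaker mixing condition. A telescoping identity reduces sliding blocks to disjoint blocks, and monotonicity reduces the random threshold to finitely many deterministic ones. No covariance of overlapping blocks is computed and no empirical process theory is used. The proof also shows that the two estimators agree to first order.
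\end{abstract}

\section{Introduction}
Let $\{\bX_j,j\in\Z\}$ be a stationary, regularly varying time series in $\R^d$, and let $|\cdot|$ be a norm. We work with thresholds $u_n$ and integer block sizes $r_n$. We put $w_n=\pr(|\bX_0|>u_n)$ and assume that $k_n=nw_n$ is an integer and that
\begin{equation}\label{R}
u_n\to\infty,\quad r_n\to\infty,\quad k_n\to\infty,\quad r_n/n\to0,\quad r_nw_n\to0.\tag{$\mathcal R$}
\end{equation}
Write $\bX_{i,j}=(\bX_i,\dots,\bX_j)$. The cluster index $\cm(H)$ of a functional $H$ arises as the limit of
\begin{equation}\label{eq:nun}
\cmn(H)=\frac{\E[H(\bX_{1,r_n}/u_n)]}{r_nw_n}.
\end{equation}
Typical choices are:
\begin{itemize}
\item $H(\bx)=\ind{\sup_j|\bx_j|>1}$, for the extremal index;
\item $H(\bx)=\ind{\sum_j(x_j-1)_+>\eta}$, for the stop-loss index;
\item $H(\bx)=\ind{\sum_jx_j>1}$, for the large deviation index.
\end{itemize}
Let $\widehat u_n$ be the $(k_n+1)$th largest of $|\bX_1|,\dots,|\bX_n|$, and let $m_n=\lfloor n/r_n\rfloor$. The disjoint and the sliding blocks estimators of $\cm(H)$ are
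\[
\disj(H)=\frac1{k_n}\sum_{j=0}^{m_n-1}H(\bX_{jr_n+1,jr_n+r_n}/\widehat u_n),\qquad
\slid(H)=\frac1{r_nk_n}\sum_{i=0}^{n-r_n}H(\bX_{i+1,i+r_n}/\widehat u_n).
\]

Limit theory for disjoint blocks is due to Drees and Rootz\'en \cite{DR}; see also \cite[Chapter 10]{KS}. Drees and Neblung \cite{DN} proved that sliding the blocks cannot increase the asymptotic variance. Cissokho and Kulik \cite[Theorem 4.3]{CK} then obtained the central limit theorem for $\slid(H)$ and found that the two variances are equal. Later, Chen and Kulik \cite{ChK} explained this equality, under stronger assumptions and for a deterministic threshold, by expanding the difference of the two statistics.

Our aim is a short proof of the theorem of Cissokho and Kulik. It has three ingredients.
\begin{itemize}
\item A bounded cluster functional is nearly additive when a block is cut in two. Cut each sliding block at a multiple of $r_n$. The difference between the sliding and the disjoint sums then telescopes, up to the errors made in cutting.
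\item A single Chebyshev bound removes these errors. The same bound removes the small blocks, extends the result to other functionals, and lets us perturb the threshold.
\item The statistics are monotone in the threshold, so it is enough to trap $\widehat u_n$ between two points of a finite deterministic grid.
\end{itemize}

Section \ref{sec:prel} contains the definitions, and Section \ref{sec:conv} the facts we need about a single block. The main result is Theorem \ref{thm:main}. Section \ref{sec:comments} compares the argument with earlier ones and says which ideas are borrowed. The proofs are in Section \ref{sec:proofs}; they quote no result from \cite{CK}.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
For $\bx\in(\R^d)^\Z$ put $\bx^*=\sup_j|\bx_j|$. The space $\ell_0$ of sequences tending to zero at $\pm\infty$ carries the norm $\bx^*$, and $\ell_1$ is the subspace of summable sequences. A block $\bx_{i,j}$ is viewed as a sequence by padding it with zeros. The backshift is $(B\bx)_j=\bx_{j-1}$.

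All functionals are measurable. We set $F_s(\bx)=F(\bx/s)$ for $s>0$, and
\[
\cE(\bx)=\sum_{j\in\Z}\ind{|\bx_j|>1}.
\]
For the value of $F$ on the time interval $(i,j]$ we write
\[
F(i,j]=F(\bX_{i+1,j}/u_n),\qquad F(i,i]=0.
\]

\subsection{Tail process and cluster measure}
Regular variation with index $\alpha>0$ means that there is a \emph{tail process} $\bY$ such that, for all $i\le j$, the law of $\bX_{i,j}/x$ given $|\bX_0|>x$ converges weakly to that of $\bY_{i,j}$ as $x\to\infty$, with $\pr(|\bY_0|>y)=y^{-\alpha}$ for $y\ge1$. The sequence $\bT=\bY/|\bY_0|$ is independent of $|\bY_0|$; see \cite{BS}. In particular, $\pr(|\bX_0|>su_n)/w_n\to s^{-\alpha}$ for $s>0$.

Suppose that $\bY\in\ell_0$ almost surely, as will follow from our assumptions. Let $I(\bx)$ be the first $j$ with $|\bx_j|=\bx^*$. The \emph{cluster measure} on $\ell_0$ is defined by\footnote{This is the normalization of (1.1) and (2.6) in \cite{CK}. Formula (2.4) there is printed with an extra factor $\vartheta$.}
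\[
\cm(F)=\int_0^\infty\E[F(z\bT)\ind{I(\bT)=0}]\,\alpha z^{-\alpha-1}\,\mathrm dz.
\]
For every $s>0$ we have $\cm(F_s)=s^{-\alpha}\cm(F)$ and $\cm(\bx^*\ge s)\le s^{-\alpha}$. The set $\{\bx:|\bx_j|=s\text{ for some }j\}$ is null both for $\cm$ and for the law of $\bY$.

By \cite[Theorem 3.1 and (1.2)]{PS} and scaling, for $G\ge0$ and $\epsilon>0$,
\[
\sum_{j\in\Z}\int G(B^j\bx)\ind{|\bx_{-j}|>\epsilon}\,\cm(\mathrm d\bx)=\epsilon^{-\alpha}\E[G(\epsilon\bY)].
\]
Let $F\ge0$ be shift-invariant. The choices $G=F\ind{\bx^*_{-\infty,-1}\le\epsilon}$ and $G=F$ give
\begin{align}
\cm(F\ind{\bx^*>\epsilon})&=\epsilon^{-\alpha}\E[F(\epsilon\bY)\ind{\bY^*_{-\infty,-1}\le1}],\label{eq:first}\\
\cm(F\cE_\epsilon)&=\epsilon^{-\alpha}\E[F(\epsilon\bY)].\label{eq:palm}
\end{align}
Both identities extend to bounded $F$ by linearity.

\subsection{Classes of functions}
\begin{itemize}
\item $\cA$ consists of the bounded, shift-invariant, $\cm$-almost everywhere continuous functionals on $\ell_0$ that vanish on $\{\bx^*\le\epsilon\}$ for some $\epsilon>0$. It is an algebra.
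\item $\cB$ consists of the indicators $H=\ind{K>1}$, where $K:\ell_1\to\R$ is shift-invariant, $K(\bzero)=0$, and $|K(\bx)-K(\by)|\le L\sum_j|\bx_j-\by_j|$ for some $L>0$. We put $H=0$ outside $\ell_1$.
\end{itemize}
Apply \eqref{eq:first} and \eqref{eq:palm} to the indicator of the set of discontinuities. This shows that the continuity required in $\cA$ is equivalent to almost sure continuity at $\epsilon\bY$. Section \ref{sec:cont} relates this to the wording in \cite{CK}.

\section{Convergence of cluster measure}\label{sec:conv}
Throughout this section we assume \eqref{R} and the anticlustering condition \eqref{S} below. Mixing plays no role yet.

\subsection{Anticlustering condition}
\begin{definition}
Condition \eqref{S} holds if, for all $s,t>0$,
\begin{equation}\label{S}
\lim_{h\to\infty}\limsup_{n\to\infty}\frac1{w_n}\sum_{j=h}^{r_n}\pr(|\bX_0|>su_n,\ |\bX_j|>tu_n)=0.\tag{$\mathcal S$}
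\end{equation}
\end{definition}
For a fixed $\epsilon>0$ let $\pr_n=\pr(\,\cdot\mid|\bX_0|>\epsilon u_n)$. A union bound and stationarity turn \eqref{S} into
\begin{equation}\label{eq:AC}
\lim_{h\to\infty}\limsup_{n\to\infty}\pr_n\Big(\max_{h\le|j|\le r_n}|\bX_j|>\eta u_n\Big)=0,\qquad\eta>0.
\end{equation}

\begin{lemma}\label{lem:cond}
Almost surely $\bY\in\ell_0$. If $i_n,j_n\to\infty$ and $i_n,j_n\le r_n$, then under $\pr_n$ we have $\bX_{-i_n,j_n}/u_n\cd\epsilon\bY$ in $\ell_0$.
\end{lemma}

\subsection{Cutting a block}
For $i\le c\le i+r_n$, the error made by cutting the block $(i,i+r_n]$ at $c$ is
\[
\Delta_{i,c}=F(i,i+r_n]-F(i,c]-F(c,i+r_n].
\]
For shift-invariant $F$ it has the same law as $\Delta_{0,c-i}$.

\begin{proposition}\label{prop:block}
If $F\in\cA$, then
\[
\text{\rm(i)}\quad\cmn(F)\to\cm(F),\qquad\qquad
\text{\rm(ii)}\quad\max_{0\le c\le r_n}\E[\Delta_{0,c}^2]=o(r_nw_n).
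\]
\end{proposition}

\subsection{Functionals outside $\cA$}
The functional $\cE$ is unbounded, and members of $\cB$ need not vanish near $\bzero$. We treat both by approximation. Let $\cAbar$ be the vector space of functionals $F$ such that
\[
\inf_{f\in\cA}\Big\{\cm((F-f)^2)+\limsup_{n\to\infty}\cmn((F-f)^2)\Big\}=0.
\]

\begin{lemma}\label{lem:E}
We have $\cE\in\cAbar$. If $s_n\to1$, then $\cmn((\cE_{s_n}-\cE)^2)\to0$.
\end{lemma}

For $\cB$, the small values in a block must have a negligible sum.
\begin{definition}
Condition \eqref{AN} holds if, for all $\eta>0$,
\begin{equation}\label{AN}
\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac1{r_nw_n}\pr\Big(\sum_{j=1}^{r_n}|\bX_j|\ind{|\bX_j|\le\epsilon u_n}>\eta u_n\Big)=0.\tag{ANSJB}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:B}
Assume \eqref{AN} and let $H\in\cB$. Then $\cm$ is carried by $\ell_1$ and $\cm(H)<\infty$. If $\cmn(H)\to\cm(H)$, then $H\in\cAbar$.
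\end{lemma}
The convergence $\cmn(H)\to\cm(H)$ is part of the bias condition \eqref{eq:bias} below, so it adds no hypothesis to the theorem.

\section{Central limit theorem for blocks estimators}\label{sec:main}
\subsection{Weak dependence assumption}
Let $\beta_j$ be the $\beta$-mixing coefficient between $\sigma(\bX_i,i\le0)$ and $\sigma(\bX_i,i\ge j)$.
\begin{definition}
Condition \eqref{beta} holds if there are positive integers $b_n$ such that
\begin{equation}\label{beta}
b_n/r_n\to0,\qquad(n/r_n)\beta_{b_n}\to0.\tag{$\beta$}
\end{equation}
\end{definition}
This follows from the mixing condition in \cite[Definition 4.2]{CK}. The first part of that condition requires $\beta_j=O(j^{-\gamma})$ and $\rho_n:=n/r_n^{1+\gamma}\to0$ for some $\gamma>1$. With $b_n=\lceil r_n\rho_n^{1/(2\gamma)}\rceil$ we get $b_n/r_n\to0$ and $(n/r_n)\beta_{b_n}=O(\rho_n^{1/2})$. The second part, that $r_n^{\gamma-\delta}w_n\to\infty$ for some $\delta>0$, is not needed.

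\subsection{Deterministic threshold}
The centered disjoint and sliding sums are
\begin{align*}
\Dn(F)&=\frac1{\sqrt{k_n}}\sum_{j=0}^{m_n-1}\big\{F(jr_n,jr_n+r_n]-\E F(0,r_n]\big\},\\
\Sn(F)&=\frac1{r_n\sqrt{k_n}}\sum_{i=0}^{m_nr_n-1}\big\{F(i,i+r_n]-\E F(0,r_n]\big\}.
\end{align*}
Both are linear in $F$. Denote by $\mathbb G$ the centered Gaussian process indexed by $L^2(\cm)$ with $\E[\mathbb G(F)\mathbb G(G)]=\cm(FG)$.

\begin{proposition}\label{prop:clt}
Assume \eqref{R}, \eqref{S} and \eqref{beta}. For every $F\in\cAbar$,
\[
\Sn(F)=\Dn(F)+\op\qquad\text{and}\qquad\Dn(F)\cd\mathbb G(F).
\]
\end{proposition}

\subsection{Main result}
\begin{theorem}\label{thm:main}
Let $\{\bX_j,j\in\Z\}$ be stationary and regularly varying, and assume \eqref{R}, \eqref{S} and \eqref{beta}. Suppose that $H\in\cA$, or that $H\in\cB$ and \eqref{AN} holds. Suppose also that, for some $0<s_0<1<t_0<\infty$, the family $\{H_s:s\in[s_0,t_0]\}$ is linearly ordered and
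\begin{equation}\label{eq:bias}
\sqrt{k_n}\sup_{s\in[s_0,t_0]}|\cmn(F_s)-\cm(F_s)|\to0\qquad\text{for }F=H\text{ and }F=\cE.
\end{equation}
Then
\begin{equation}\label{eq:main}
\sqrt{k_n}\{\slid(H)-\cm(H)\}=\Dn(H-\cm(H)\cE)+\op\cd\mathbb G(H-\cm(H)\cE).
\end{equation}
The same holds with $\disj$ in place of $\slid$. In particular, $\sqrt{k_n}\{\slid(H)-\disj(H)\}=\op$.
\end{theorem}

The convergence in \eqref{eq:main} is \cite[Theorem 4.3]{CK}. Condition \eqref{eq:bias} is (4.2a)--(4.2b) there, since the sliding blocks statistic appearing in those conditions has mean $\cmn(F_s)$. By \eqref{eq:palm}, the variance of the limit is
\[
\cm(H^2)-2\cm(H)\E[H(\bY)]+\cm(H)^2\sum_{j\in\Z}\pr(|\bY_j|>1).
\]

\subsection{Examples}
\begin{example}[Extremal index]
Take $H=\ind{\bx^*>1}$ and $\vartheta=\cm(H)$. Since $H(\bY)=1$, the variance is $\vartheta^2\sum_j\pr(|\bY_j|>1)-\vartheta$.
\end{example}

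\begin{example}[Cluster size]
The rescalings of $H=\ind{\cE=i}$, $i\ge1$, are not linearly ordered. However, $H=\ind{\cE\ge i}-\ind{\cE\ge i+1}$, and the expansion in \eqref{eq:main} is linear in $H$. If both indicators and $\cE$ satisfy \eqref{eq:bias}, then Theorem \ref{thm:main} and Proposition \ref{prop:clt} give \eqref{eq:main} for $H$ too.
\end{example}

\section{Comments}\label{sec:comments}
\subsection{Existing results}
\paragraph{Sliding blocks.}
The proof in \cite{CK} finds the limiting covariance of two blocks as a function of their overlap, separately for $\cA$, $\cB$ and $\cE$, and integrates it. It then introduces a second layer of longer blocks and imports a Lindeberg condition and tightness for $\cE$ from earlier work. Finally it proves a functional limit theorem through a random entropy criterion and applies Vervaat's lemma. None of these steps occurs here. In particular, we neither use nor reprove that functional limit theorem.

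The general theory of \cite{DN} also uses longer blocks and entropy conditions, and it takes convergence of the covariances as a hypothesis.

The work closest to ours is \cite{ChK}. The idea of comparing the two statistics directly is theirs, and the cutting error appears in their formulas (2.4). They find the exact order of the difference, which is finer information than ours. This takes a detailed analysis of internal and boundary clusters, under weighted versions of \eqref{S} or finite-range dependence. Their functionals depend only on the stretch between the first and the last exceedance, and the class $\cB$ is not covered. For the central limit theorem the crude estimate in Proposition \ref{prop:block}(ii) is enough.

\paragraph{Other ingredients.}
Lemma \ref{lem:cond} and Proposition \ref{prop:block}(i) are known \cite{BS,BPS,KS}, and we include their usual short proofs. Deleting the end of each disjoint block is Bernstein's method, used in this setting in \cite{DR}. Our treatment of $\widehat u_n$ adapts Ghosh's proof of the Bahadur representation \cite{Gh}. Similar perturbations of a deterministic threshold are used for tail estimators in \cite{Hs} and \cite[Appendix C]{SOS}.

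\subsection{The continuity assumption}\label{sec:cont}
In \cite{CK}, members of $\cA$ are described as Lipschitz or almost surely continuous for the law of $\bY$. Our definition covers the Lipschitz case, and it agrees with the second case when $H$ vanishes on $\{\bx^*\le1\}$. If $H$ vanishes only on $\{\bx^*\le\epsilon\}$ with $\epsilon<1$, continuity must be understood at $\epsilon\bY$. It is used in this way in the proof of \cite[Proposition 3.4]{CK}, and the theorem would be false otherwise.

To see this, take i.i.d.\ variables with $\pr(X_0>x)=1/x$ for $x\ge1$, and $k_n=r_n=\lfloor n^{1/4}\rfloor$. Let $G=\ind{\bx^*>1/2}$. Let $H=G$, except that $H=\frac12\ind{\bx^*>1/3}+\frac12\ind{\bx^*>1}$ on sequences with exactly one nonzero coordinate. Both functionals are monotone under scaling and equal $1$ near $\bY$. Both have index $2$ and bias $O(r_nw_n)=o(k_n^{-1/2})$. Their estimators coincide once $r_n\ge2$, yet the variance formula gives $2$ for $G$ and $3/2$ for $H$.

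\section{Proofs}\label{sec:proofs}
We drop the index $n$ from $u,w,r,k,m,b$. Note that $mrw\le k$ and $mrw\sim k$. We use twice the following approximation theorem \cite[Theorem 3.2]{Bi}. In a separable metric space, suppose that $Z_{n,h}\cd Z^{(h)}$ as $n\to\infty$, that $Z^{(h)}\cd Z$ as $h\to\infty$, and that $\lim_h\limsup_n\pr(\mathrm{dist}(Z_{n,h},Z_n)>\eta)=0$ for all $\eta>0$. Then $Z_n\cd Z$.

\subsection{Consequences of the mixing assumption}\label{sec:mix}
Consider $p$ blocks of the series, each starting at least $l$ steps after the previous one ends. Replacing them by independent copies changes the probability of any event by at most $(p-1)\beta_l$. This follows from the definition of $\beta_l$ by induction on $p$; see \cite{Eb}. It is the only fact about mixing that we use.

\begin{lemma}\label{lem:cheb}
Let $V_j=\psi(\bX_{jr+1},\dots,\bX_{jr+2r})$ be square integrable. For every $\eta>0$,
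\[
\pr\Big(\Big|\sum_{j=0}^{m-1}(V_j-\E V_j)\Big|>\eta\sqrt k\Big)\le\frac{9\,\E[V_0^2]}{\eta^2rw}+m\beta_r.
\]
\end{lemma}
\begin{proof}
Split the sum according to the residue of $j$ modulo $3$. Within a class, the underlying blocks are more than $r$ apart. Pass to independent copies and apply Chebyshev's inequality. The sum over a class of size $p$ exceeds $\eta\sqrt k/3$ in absolute value with probability at most $9p\E[V_0^2]/(\eta^2k)+p\beta_r$. Add the three bounds and use $m/k\le1/(rw)$.
\end{proof}

By \eqref{beta}, $m\beta_r\to0$. Take $V_0=F(0,r]$ or $V_0=r^{-1}\sum_{a=0}^{r-1}F(a,a+r]$. In both cases $\E[V_0^2]\le rw\,\cmn(F^2)$, in the second by Jensen's inequality. Hence
\begin{equation}\label{eq:L2}
\max\big\{\pr(|\Dn(F)|>\eta),\ \pr(|\Sn(F)|>\eta)\big\}\le9\eta^{-2}\cmn(F^2)+m\beta_r.
\end{equation}
Here $F$ may be unbounded and may depend on $n$. (If $F$ is not shift-invariant, each block is placed at times $1,\dots,r$ before $F$ is applied.)

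\subsection{Convergence of cluster measure}
\begin{proof}[Proof of Lemma \ref{lem:cond}]
For fixed $h$ we have $\bX_{-h,h}/u\cd\epsilon\bY_{-h,h}$ under $\pr_n$. By the portmanteau theorem, for every $h'\ge h$ the probability $\pr(\max_{h\le|j|\le h'}\epsilon|\bY_j|>\eta)$ is at most the upper limit in \eqref{eq:AC}. Letting $h'\to\infty$ and then $h\to\infty$ gives $\bY\in\ell_0$ almost surely, so $\bY_{-h,h}\to\bY$ in $\ell_0$. For large $n$, the distance between $\bX_{-i_n,j_n}$ and $\bX_{-h,h}$ is at most $\max_{h\le|j|\le r}|\bX_j|$. Now use \eqref{eq:AC} and the approximation theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:block}]
Let $F$ vanish on $\{\bx^*\le\epsilon\}$, and let $\E_n$ denote expectation under $\pr_n$.

(i) Decompose according to the first exceedance of $\epsilon u$, and move it to time $0$:
\[
\cmn(F)=\frac{\pr(|\bX_0|>\epsilon u)}w\cdot\frac1r\sum_{j=1}^r\E_n\big[F(\bX_{1-j,r-j}/u)\ind{\bX^*_{1-j,-1}\le\epsilon u}\big].
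\]
The summands are bounded, so we may discard the $O(\sqrt r)$ indices within distance $\sqrt r$ of $0$ or $r$. The map $\bx\mapsto F(\bx)\ind{\bx^*_{-\infty,-1}\le\epsilon}$ is almost surely continuous at $\epsilon\bY$. By Lemma \ref{lem:cond}, the summand tends to $\E[F(\epsilon\bY)\ind{\bY^*_{-\infty,-1}\le1}]$ along any sequence of remaining indices, and hence uniformly over them. Formula \eqref{eq:first} identifies the limit of $\cmn(F)$ as $\cm(F)$.

(ii) Let $c=c_n$ attain the maximum. Since $\Delta_{0,c}=0$ unless $\bX^*_{1,r}>\epsilon u$,
\[
\frac{\E[\Delta_{0,c}^2]}{rw}\le\frac{\pr(|\bX_0|>\epsilon u)}w\cdot\frac1r\sum_{j=1}^r\E\big[\Delta_{0,c}^2\bigm||\bX_j|>\epsilon u\big].
\]
As in (i), it suffices to show that the summand tends to zero along any sequence $j=j_n$ at distance more than $\sqrt r$ from $0$, $c$ and $r$. Move $j$ to time $0$ and divide the series by $u$. Under $\pr_n$ the whole block converges in law to $\epsilon\bY$, by Lemma \ref{lem:cond}. The piece not containing time $0$ lies in $\{i:\sqrt r\le|i|\le r\}$, so it tends to $\bzero$ in probability by \eqref{eq:AC}. The other piece is the difference of these two sequences. Thus the block and its pieces converge jointly to $\epsilon\bY$, $\bzero$ and $\epsilon\bY$. By the continuous mapping theorem, the cutting error converges in law to $F(\epsilon\bY)-F(\bzero)-F(\epsilon\bY)=0$. It is bounded, so its second moment tends to zero.
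\end{proof}

Part (i) and monotone convergence give
\begin{equation}\label{eq:fatou}
\cm(G)\le\liminf_{n\to\infty}\cmn(G)\qquad\text{if }0\le f_l\uparrow G\text{ with }f_l\in\cA.
\end{equation}

\subsection{Approximation by functionals in $\cA$}
\begin{proof}[Proof of Lemma \ref{lem:E}]
Let $h\ge1$ be an integer. Among any $N$ distinct integers, at least $(N-h)_+^2/2$ pairs are at distance $h$ or more. Apply this to the times at which a block exceeds $su$:
\[
\cmn((\cE_s-h)_+^2)\le\frac2w\sum_{j=h}^r\pr(|\bX_0|>su,\ |\bX_j|>su).
\]
By \eqref{S},
\begin{equation}\label{eq:ui}
\lim_{h\to\infty}\limsup_{n\to\infty}\cmn((\cE_s-h)_+^2)=0,\qquad s>0.
\end{equation}
Now $\cE\wedge h\in\cA$ and $\cE-\cE\wedge h=(\cE-h)_+$. Moreover, \eqref{eq:fatou} applies to $G=(\cE-h)_+^2$ with $f_l=G\wedge l$. Hence $\cE\in\cAbar$.

For large $n$ we have $|\cE_{s_n}-\cE|\le\cE_{1/2}$. Since $y^2\le2hy+(y-h)_+^2$ for $y\ge0$,
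\[
\cmn((\cE_{s_n}-\cE)^2)\le2h\Big|\frac{\pr(|\bX_0|>s_nu)}w-1\Big|+\cmn((\cE_{1/2}-h)_+^2).
\]
The first term tends to zero by regular variation. Let $h\to\infty$ and use \eqref{eq:ui}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:B}]
Fix $\eta\in(0,1)$ and $\epsilon>0$. Define
\[
T\bx=(\bx_j\ind{|\bx_j|\ge\epsilon})_{j\in\Z},\qquad
U=\Big\{\bx\in\ell_0:L\sum_j|\bx_j|\ind{|\bx_j|<\epsilon}>\eta\Big\}.
\]
If $\bx\notin U$, then $\bx\in\ell_1$ and $|K(\bx)-K(T\bx)|\le\eta$. The set $U$ is shift-invariant and does not contain $\bzero$. It is open, because the sum defining it is lower semicontinuous. So \eqref{eq:fatou} applies to $\one_U$ with $f_l=1\wedge(l\,\mathrm{dist}(\cdot,U^c)-1)_+$, and
\[
\cm(U)\le\delta:=\limsup_{n\to\infty}\cmn(U).
\]
By \eqref{AN}, $\delta\to0$ as $\epsilon\to0$. Therefore $\cm$ is carried by $\ell_1$. Also $\cm(H)<\infty$, because $H\le\one_U+\ind{\bx^*\ge\epsilon}$.

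Choose a continuous $\phi:\R\to[0,1]$ equal to $0$ on $(-\infty,1+\eta]$ and to $1$ on $[1+2\eta,\infty)$. Put $f(\bx)=\phi(K(T\bx))$. The map $T:\ell_0\to\ell_1$ is continuous at every $\bx$ with no coordinate of norm $\epsilon$, so $f\in\cA$. Outside $U$ we have $0\le H-f\le\ind{1<K\le1+3\eta}$. Consequently,
\[
(H-f)^2\le H-f+2\cdot\one_U,\qquad\cm(H-f)\le\cm(1<K\le1+3\eta)+\delta.
\]
By assumption and Proposition \ref{prop:block}(i), $\cmn(H-f)\to\cm(H-f)$. Thus both $\cm((H-f)^2)$ and $\limsup_n\cmn((H-f)^2)$ are at most $\cm(1<K\le1+3\eta)+3\delta$. Let $\epsilon\to0$ and then $\eta\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:clt}}
It is enough to treat $F\in\cA$. Indeed, for $F\in\cAbar$ choose $f_h\in\cA$ approaching the infimum in the definition of $\cAbar$. Then $\cm(f_h^2)\to\cm(F^2)$. By \eqref{eq:L2}, $\lim_h\limsup_n\pr(|\Dn(F-f_h)|>\eta)=0$, and likewise for $\Sn$. Both claims then pass from $f_h$ to $F$, the second by the approximation theorem. So let $F\in\cA$ vanish on $\{\bx^*\le\epsilon\}$.

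\paragraph{Sliding and disjoint blocks.}
Let $i=jr$ and $0\le a<r$. Cut the block $(i+a,i+a+r]$ at $i+r$, and the block $(i,i+r]$ at $i+a$. The common piece $(i+a,i+r]$ cancels, leaving
\begin{equation}\label{eq:tele}
\begin{split}
F(i+a,i+a+r]-F(i,i+r]&=\big\{F(i+r,i+r+a]-F(i,i+a]\big\}\\
&\quad+\big\{\Delta_{i+a,i+r}-\Delta_{i,i+a}\big\}.
\end{split}
\end{equation}
Sum over $j=0,\dots,m-1$, average over $a$, and center. The left side becomes $\sqrt k\{\Sn(F)-\Dn(F)\}$. The first bracket telescopes to $F(mr,mr+a]-F(0,a]$, which is bounded. Hence
\[
\Sn(F)-\Dn(F)=\frac1{\sqrt k}\sum_{j=0}^{m-1}(V_j-\E V_j)+O(k^{-1/2}),\qquad
V_j=\frac1r\sum_{a=0}^{r-1}(\Delta_{jr+a,jr+r}-\Delta_{jr,jr+a}).
\]
By Proposition \ref{prop:block}(ii), $\E[V_0^2]\le4\max_c\E[\Delta_{0,c}^2]=o(rw)$. Lemma \ref{lem:cheb} gives $\Sn(F)-\Dn(F)=\op$.

\paragraph{Asymptotic normality.}
Delete the last $b$ observations of each block, and put $\xi_j=F(jr,jr+r-b]$. We have
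\[
F(0,r]-\xi_0=F(r-b,r]+\Delta_{0,r-b}.
\]
The first term on the right is bounded, and it is nonzero with probability at most $b\,\pr(|\bX_0|>\epsilon u)=o(rw)$. Together with Proposition \ref{prop:block}(ii), this gives $\E[(F(0,r]-\xi_0)^2]=o(rw)$. By Lemma \ref{lem:cheb},
\[
\Dn(F)=\frac1{\sqrt k}\sum_{j=0}^{m-1}(\xi_j-\E\xi_j)+\op.
\]
The same second moment bound and Proposition \ref{prop:block}(i), applied to $F^2$, give $\E[\xi_0^2]/(rw)\to\cm(F^2)$. Since $\E\xi_0=O(rw)$ and $rw\to0$, it follows that $m\operatorname{Var}(\xi_0)/k\to\cm(F^2)$.

Because $m\beta_b\to0$, we may replace the $\xi_j$ by independent copies. The normalized summands are bounded by $2\|F\|_\infty/\sqrt k\to0$, so Lindeberg's theorem gives $\Dn(F)\cd\mathbb G(F)$.\qed

\subsection{Proof of Theorem \ref{thm:main}}
By Lemmas \ref{lem:E} and \ref{lem:B} and by \eqref{eq:bias}, both $H$ and $\cE$ belong to $\cAbar$. Put $\theta=\cm(H)$. Proposition \ref{prop:clt} gives $\Dn(H-\theta\cE)\cd\mathbb G(H-\theta\cE)$, so only the expansion in \eqref{eq:main} remains to be proved. Define
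\[
M_n(s)=\frac1r\sum_{i=0}^{n-r}H_s(i,i+r],\qquad N_n(s)=\sum_{i=1}^n\ind{|\bX_i|>su},\qquad\zeta_n=\widehat u_n/u.
\]
Then $k\slid(H)=M_n(\zeta_n)$. Also $\zeta_n\le s$ if and only if $N_n(s)\le k$, whether or not there are ties.

\paragraph{Step 1. Monotonicity.}
We only evaluate $H$ on finitely supported sequences $\bx$. For these, $H(\lambda\bx)=0$ when $\lambda>0$ is small enough. Let $s<t$ in $[s_0,t_0]$. If $H_s\ge H_t$, then $H(\bx)\ge H((s/t)\bx)$ for all $\bx$, and iterating gives $H\ge0$. If $H_s\le H_t$, we get $H\le0$ in the same way. Unless $H=0$, the same inequality therefore holds for all pairs $s<t$. So $s\mapsto H_s$ and $M_n$ are monotone on $[s_0,t_0]$.

\paragraph{Step 2. Deterministic thresholds near $u$.}
Fix $t\in\R$, and for large $n$ let $s=s_n(t)=(1+t/\sqrt k)^{-1/\alpha}$. By \eqref{eq:bias} and homogeneity,
\begin{equation}\label{eq:drift}
\sqrt k\{\cmn(H_s)-\theta\}\to\theta t,\qquad\sqrt k\{\cmn(\cE_s)-1\}\to t.
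\end{equation}
Since $H_s-H$ has constant sign,
\[
\cmn((H_s-H)^2)\le2\|H\|_\infty|\cmn(H_s)-\cmn(H)|\to0.
\]
Lemma \ref{lem:E} gives $\cmn((\cE_s-\cE)^2)\to0$. By \eqref{eq:L2} and Proposition \ref{prop:clt},
\begin{equation}\label{eq:local}
\Sn(H_s)=\Dn(H)+\op,\qquad\Dn(\cE_s)=\Dn(\cE)+\op.
\end{equation}

The end of the sample is negligible. As $n-r<mr\le n$, the variable $M_n(s)-k\cmn(H_s)$ differs from $\sqrt k\,\Sn(H_s)$ by at most $2\|H\|_\infty$. Similarly, $N_n(s)-k\cmn(\cE_s)$ differs from $\sqrt k\,\Dn(\cE_s)$ by the centered number of exceedances in $(mr,n]$, whose $L^1$ norm is $O(rw)$. Combining this with \eqref{eq:drift} and \eqref{eq:local}, we obtain for each fixed $t$
\begin{align}
k^{-1/2}\{M_n(s_n(t))-k\theta\}&=\Dn(H)+\theta t+\op,\label{eq:M}\\
k^{-1/2}\{N_n(s_n(t))-k\}&=\Dn(\cE)+t+\op.\label{eq:N}
\end{align}

\paragraph{Step 3. The random threshold.}
Put $\tau_n=-\Dn(\cE)$. This sequence is tight by Proposition \ref{prop:clt}. Fix $\eta,C>0$. Let $\Omega_n$ be the event that $|\tau_n|\le C$ and that the remainders in \eqref{eq:M} and \eqref{eq:N} are less than $\eta$ in absolute value at every point of the finite grid $\eta\Z\cap[-C-2\eta,C+2\eta]$. Then $\limsup_n\pr(\Omega_n^c)\le\limsup_n\pr(|\tau_n|>C)$.

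On $\Omega_n$ choose grid points $t_-\in[\tau_n-2\eta,\tau_n-\eta]$ and $t_+\in[\tau_n+\eta,\tau_n+2\eta]$. By \eqref{eq:N},
\[
N_n(s_n(t_-))<k<N_n(s_n(t_+)),\qquad\text{so}\qquad s_n(t_+)<\zeta_n\le s_n(t_-).
\]
For large $n$ these points lie in $[s_0,t_0]$. By Step 1, $M_n(\zeta_n)$ lies between $M_n(s_n(t_-))$ and $M_n(s_n(t_+))$. Now \eqref{eq:M} gives, on $\Omega_n$,
\[
\big|\sqrt k\{\slid(H)-\theta\}-\Dn(H)-\theta\tau_n\big|\le(1+2|\theta|)\eta.
\]
We have $\Dn(H)+\theta\tau_n=\Dn(H-\theta\cE)$. Letting $n\to\infty$, then $C\to\infty$, and then $\eta\to0$ proves \eqref{eq:main}.

For $\disj(H)$, take $M_n(s)=\sum_{j=0}^{m-1}H_s(jr,jr+r]$ and replace $\Sn$ by $\Dn$ in Step 2. The rest of the argument is unchanged.\qed

\end{document}
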